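# Nearly Dimension-Free Roadmaps for Short-Range Controllers in Locally Expansive Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic roadmap combines local controllers into a global plan, and in an expansive space it needs only polynomially many milestones. However, if a controller can move each joint only a short distance $r$, the parameters of that polynomial are exponential in the number of joints $d$, even without obstacles. We show that suitably correlated milestones avoid this difficulty. We work on the $d$-dimensional torus, assume neither smoothness nor reversibility, and measure the expansiveness $\phi$ relative to the controller's own range. Our planner connects two uniformly random free configurations with constant probability by testing $(2/\phi)^{O(1/r^2)}$ local moves, whatever the dimension. Arbitrary endpoints cost an additional factor polylogarithmic in $d$. When $r$ is small and $\phi$ is at most a fixed power of $r$, no planner can improve the exponent by more than a constant factor. We also consider minimizing cost subject to a required probability of success. Here the roadmap competes with any random path whose density, over blocks of $\lceil r^{-2}\rceil$ moves, is at most $K$ times that of a random walk. It meets the same success constraint at $1+\delta$ times the cost. Its size is polynomial in $K$, $1/\delta$ and the number of moves, and independent of $d$.

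## 1 Introduction

Many robots have far too many degrees of freedom for their configuration spaces to be searched exhaustively. A controller that steers such a robot to a nearby configuration is nevertheless often easy to design. Probabilistic roadmaps [12] exploit this by sampling *milestones* and joining them with the local controller. Hsu, Latombe and Motwani [11] proved that polynomially many milestones suffice if the free space is *expansive*. Guestrin and Ormoneit [9] extended the analysis to controllers that may fail, and proposed minimizing the cost of a path subject to a constraint on its probability of success. They also suggested that the number of milestones depends only on the "critical" dimensions of the problem.

There is a difficulty with this explanation. Expansiveness compares the region that the controller can reach with the whole free space. A controller that turns each of $d$ joints by at most $r$ revolutions reaches a region of volume at most $(2r)^d$. Thus, even in an empty space, about $(2r)^{-d}$ uniform milestones are needed before the robot can make its first move. For a controller that is truly local, the polynomial bound is exponential in $d$.

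Other analyses meet the same obstacle. Guarantees based on clearance require exponentially many samples [21], and the connection radius for $N$ independent samples cannot shrink faster than $N^{-1/d}$ [20]. Layered graphs share samples between paths [6, 15, 18], but their guarantees depend on the overlap between a local move and a common sampling distribution. Bray [5] shows how restrictive this is for Rust's method [18]. Lookahead trees [13] avoid the dimension but are exponential in the length of the plan. Finally, random walks mix rapidly in some nonconvex sets [1, 22]. This helps in reaching a large region, but it does not produce a path to a given configuration.

In this paper, we show that the range of the controller can take the place of the dimension. We join independent milestones by short random paths, called *links*. Each half of a link is distributed exactly as a local random walk, while a weak dependence between the halves makes the two ends exactly independent. We control the effect of this dependence with a reverse hypercontractive inequality, in the tradition of Borell [4] and of Mossel, Oleszkiewicz and Sen [17]. Such inequalities do not deteriorate with $d$.

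This gives three guarantees. Theorem 2.5 bounds the cost of the best roadmap path under a success constraint, relative to any sufficiently spread family of paths. Theorem 2.7 shows that $(2/\phi)^{O(1/r^2)}$ tests connect random endpoints in a *locally* $\phi$-expansive space, with an additional factor $\log^{O(1)}(2d)$ for arbitrary endpoints. Theorem 3.1 treats straight-line motion in a free space whose surface-to-volume ratio is at most $\Gamma\ge2$. There a single link joins two random configurations with probability at least $e^{-4\Gamma^2}$. Theorem 3.2 then shows that the exponent $1/r^2$ is necessary when $r$ is small and $\phi$ is at most a fixed power of $r$.

## 2 Motion planning using short-range controllers

We describe the roadmap in Section 2.1, compare its paths with other paths in Section 2.2, and turn to expansive spaces in Section 2.3. We first fix the model, which follows [9]. All sets and functions are Borel, and constants in $O(\cdot)$ are absolute.

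**Motion planning problem:** The configuration space is $\mathcal C=(\mathbb R/\mathbb Z)^d$, with volume $\mu$. The free space $\mathcal F\subseteq\mathcal C$ has positive volume, and $\nu$ is the uniform distribution on it. The robot starts at $x^S$ and must reach a configuration $x^G$ or a set $G$.

**Local controllers:** The controller has *range* $r\in(0,1/2]$. A *hop* is a pair $(x,y)$ with $y\in x+[-r,r]^d$, and $Q(x,\cdot)$ is the uniform distribution on this cube. A hop has a cost $c(x,y)\ge0$ and a success probability $p(x,y)$, which is zero unless both ends are free. Along a path, costs add and success probabilities multiply. We assume no continuity of $p$ or $c$.

**Tests:** A *test* of a hop returns $p$ and $c$. We measure the effort of a planner by its number of tests. The estimation of $p$ by simulation is discussed at the end of Section 2.2.

### 2.1 Building the roadmap

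Milestones are generated from a *proposal*, a Markov chain $X_0,X_1,\dots$ that moves by hops and whose $d$ coordinates are independent Markov chains. We cut time into *legs* of $\tau$ hops. Leg $j$ is $(X_{j\tau},\dots,X_{(j+1)\tau})$, and $P_{j,x}$ is its law when it starts at $x$.

The proposal is *$\tau$-mixing* if, in each single coordinate, the two ends of each leg have a joint density in $[2/3,4/3]$ with respect to the product of their marginals. The main example is the random walk with kernel $Q$.

**Lemma 2.1** *Let $\tau=\lceil r^{-2}\rceil$. For $j\ge1$, the density $q_{j\tau}$ of the displacement of one coordinate of the random walk after $j\tau$ hops satisfies $|q_{j\tau}-1|\le7^{-j}$. The walk is $\tau$-mixing if started at a point or from $\mu$.*

**Proof:** The Fourier coefficients of one hop are $\hat q(k)=\sin(2\pi kr)/(2\pi kr)$. The elementary inequality $\sin^{-2}u\ge u^{-2}+1/3$ gives
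$$|\hat q(k)|\le(1+4\pi^2k^2r^2/3)^{-1/2}.\tag{1}$$
Bernoulli's inequality with exponent $1/(4r^2)\ge1$ now gives $|\hat q(k)|^\tau\le(1+\pi^2k^2/3)^{-2}$. The sum over $k\ne0$ is at most $2(0.055+9\pi^{-4}\sum_{k\ge2}k^{-4})<1/7$. Hence $\sum_{k\ne0}|\hat q(k)|^{j\tau}\le7^{-j}$. The density in the definition of mixing is a ratio of two numbers in $[6/7,8/7]$, so it lies in $[3/4,4/3]$. ∎

Although each coordinate nearly forgets its start in one leg, the configuration as a whole does not when $d$ is large. If we simply conditioned the walk to join two independent milestones, its hops would no longer have the law of ordinary hops. We use a different construction.

Consider two consecutive legs. Let $U,Y,Z$ be the starting point, the midpoint and the final point. In one coordinate, let $f(u,y)$ and $g(y,z)$ be the densities from the definition of mixing, and put
$$h(u,z)=\mathbb E_Y[f(u,Y)g(Y,z)].$$
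Under the proposal, the triple has density $fg$ with respect to the product of its three marginals. A **link** draws the triple, independently in each coordinate, from the density
$$f(u,y)\,g(y,z)+1-h(u,z).\tag{2}$$
It then fills in the two legs independently, using the proposal conditioned on their ends. Since $h-1=\mathbb E_Y[(f-1)(g-1)]$, we have
$$|h-1|\le1/9,\qquad fg\ge4/9.\tag{3}$$
In particular, (2) is a probability density.

For a proposal started at $x^S$, an even number $n$ of legs and a width $N$, the roadmap is built as follows:

1. For each $j=0,2,\dots,n$, draw a layer of $N$ independent *anchors* from the law of $X_{j\tau}$.
2. Join every anchor to every anchor of the next layer by an independent link, conditioned on these two ends.
3. Take all points of all links as milestones, and test all their hops.

The roadmap has $n\tau N^2$ hops, and its milestones do not depend on $\mathcal F$, $p$, $c$ or $G$. Each coordinate is sampled separately, so the work per milestone is linear in $d$.

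The analysis needs the following inequality. It is a form of reverse hypercontractivity [4, 17], and we give a direct proof with the constants that we use. Write $\|a\|=(\mathbb E\,a^{2/3})^{3/2}$.

**Lemma 2.2** *Let $(U_k,Z_k)$, $k=1,\dots,d$, be independent pairs, each with density in $[3/4,5/4]$ with respect to the product of its marginals. For bounded functions $a,b\ge0$,*
$$\mathbb E[a(U)b(Z)]\ge\|a(U)\|\,\|b(Z)\|.$$

**Proof:** First let $d=1$. We may assume $\mathbb Ea=\mathbb Eb=1$. Put $s=\mathbb E|a-1|$ and $t=\mathbb E|b-1|$, both at most 2. The density minus one has mean zero in each variable, so $\mathbb E[ab]\ge1-st/4$.

Let $m=\mathbb E\sqrt a$. Hölder's inequality gives $\mathbb Ea^{2/3}\le m^{2/3}(\mathbb Ea)^{1/3}$, so $\|a\|\le m$. The Cauchy–Schwarz inequality gives
$$s^2\le\mathbb E(\sqrt a-1)^2\;\mathbb E(\sqrt a+1)^2=4(1-m^2).$$
The same bounds hold for $b$. Therefore
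$$\|a\|\,\|b\|\le\sqrt{(1-s^2/4)(1-t^2/4)}\le1-st/4.$$

For general $d$, condition on the first $d-1$ pairs and apply the case $d=1$ to the last pair. Then apply the induction hypothesis to the two resulting conditional norms. ∎

**Lemma 2.3** *For a $\tau$-mixing proposal, the two ends of a link are independent, and each of its legs has the same law as under the proposal. If $A$ is an event about the first leg and $B$ is an event about the second, then*
$$\Pr\nolimits_{\rm link}(A\cap B)\ge\Pr\nolimits_{\rm proposal}(A\cap B)^{3/2}.$$

**Proof:** Integrating (2) over $y$, $z$ or $u$ gives $1$, $f$ or $g$, respectively. This proves the first sentence.

Condition on $Y=y$. The coordinate pairs of $(U,Z)$ remain independent. Each has density $1+(1-h)/(fg)$ with respect to the product of its conditional marginals, and by (3) this lies in $[3/4,5/4]$.

Let $a(u)$ and $b(z)$ be the probabilities of $A$ and $B$ given the ends of the corresponding legs. As $0\le a\le1$, we have $\|a\|\ge(\mathbb Ea)^{3/2}$, and likewise for $b$. Under the proposal, $A$ and $B$ are independent given $Y$. Lemma 2.2 thus gives
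$$\Pr\nolimits_{\rm link}(A\cap B\mid Y=y)\ge\Pr\nolimits_{\rm proposal}(A\cap B\mid Y=y)^{3/2}.$$
Average over $y$ and use Jensen's inequality. ∎

Because the ends of a link are independent, every link made in Step 2 has the unconditioned link law.

### 2.2 The cheapest path subject to a success constraint

Without regularity assumptions, a single cheap path may be impossible to discover. We therefore compare the roadmap with families of paths that leave some room for choice. The name in the next definition is borrowed from the spread measures used in the theory of thresholds [8].

**Definition 2.4** *A random path of $n$ legs is $K$-spread, where $K\ge1$, if for each $j$ there is a probability measure $\alpha_j$ such that the law of leg $j$ is at most $K\int P_{j,x}\,\alpha_j(dx)$.*

The path may be chosen with full knowledge of the problem, and its legs may depend on each other arbitrarily.

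For example, suppose that only $k$ joints matter at each hop. Each of them must be placed in an interval of length $w$ within its range, and the other joints may move freely. Choosing uniformly among these hops gives $K=(2r/w)^{k\tau}$ for the random walk proposal. The critical joints may change at every hop, and the planner need not know which they are.

We say that a path *achieves* $(C,p_{\min})$ if it visits $G$, and if its part up to the first visit has cost at most $C$ and success probability at least $p_{\min}$.

**Theorem 2.5** *Let the proposal be $\tau$-mixing and start at $x^S$. Let $C>0$ and $p_{\min},\delta,\gamma\in(0,1]$. Suppose that some $K$-spread random path of $n$ legs from $x^S$, with $n$ even, achieves $(C,p_{\min})$ with probability at least $1/2$. If*
$$N\ge(4n/\delta)^{15}K^6/\gamma,$$
*then with probability at least $1-\gamma$ the roadmap contains a path that achieves $((1+\delta)C,\,p_{\min})$.*

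**Proof:** We round costs as in approximation schemes for restricted shortest paths [10]. Cut each path at its first visit to $G$, and round the cost of each leg up to a whole number of units $\delta C/n$. Allow a budget of $b_0=\lfloor n/\delta\rfloor+n$ units. A path of cost at most $C$ stays within this budget, and a path within the budget costs at most $(1+\delta)C$.

Between legs, a path has a *status* $b$. The status is *over* if the budget has been exceeded, *done* if $G$ has been reached within the budget, and otherwise the number of remaining units. There are $W=b_0+3\le4n/\delta$ statuses.

For a leg $\omega$ entered with status $b$, let $b'$ be the next status and $x'$ the final point. Let $\rho(\omega,b)$ be the success probability of the leg up to its first visit to $G$, if any. If $b$ is *done* or *over*, let $\rho=1$ and $b'=b$.

*A quantile value function.* Put $\theta=1/(4nWK)$. Let $V_n(x,b)$ be 1 if $b$ is *done* and 0 otherwise, and define
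$$V_j(x,b)=\max\Big\{\lambda\in[0,1]:\ P_{j,x}\big[\rho(\omega,b)V_{j+1}(x',b')\ge\lambda\big]\ge\theta\Big\}.$$
The maximum is attained by continuity of measure, and $V_j$ is Borel by induction.

Call a leg from $x$ *acceptable* for $b$ if $\rho(\omega,b)V_{j+1}(x',b')\ge V_j(x,b)$, and *exceptional* if the inequality is strict. Under every $P_{j,x}$, a leg is acceptable with probability at least $\theta$ and exceptional with probability at most $\theta$.

Along a path, let $M_j$ be the product of the first $j$ factors $\rho$, multiplied by $V_j$ at the current point and status. Then $M_0=V_0(x^S,b_0)$. Moreover, $M_n$ is the success probability if the final status is *done*, and is zero otherwise. The sequence $M_j$ can increase only on an exceptional leg, and it cannot decrease on an acceptable leg.

*The value at the start.* Consider the $K$-spread path. The probability that one of its legs is exceptional for some status is at most $nWK\theta=1/4$. Some realization therefore achieves $(C,p_{\min})$ without an exceptional leg. For it, $p_{\min}\le M_n\le M_0$. Hence $V_0(x^S,b_0)\ge p_{\min}$, and it suffices to find a roadmap path whose legs are all acceptable.

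*Acceptable links.* Fix a layer $j<n$ and a status $b$. Let $s(x)$ be the probability that both legs of a link from $x$, entered with status $b$, are acceptable. For $\lambda>0$, let $z=\Pr(s(U)<\lambda)$, where $U$ is an anchor of this layer.

Let $A_{b'}$ be the event that $s(U)<\lambda$ and that the first leg is acceptable and ends with status $b'$. Let $B_{b'}$ be the event that the second leg is acceptable for $b'$. Under the proposal, the disjoint events $A_{b'}\cap B_{b'}$ have total probability at least $z\theta^2$. By Lemma 2.3 and convexity,
$$z\lambda\ge\sum_{b'}\Pr\nolimits_{\rm link}(A_{b'}\cap B_{b'})\ge W^{-1/2}(z\theta^2)^{3/2}.$$
Thus $\Pr(s(U)<\lambda)\le W\theta^{-6}\lambda^2$.

Given an anchor, its $N$ outgoing links are independent. The probability that none has two acceptable legs is at most
$$\mathbb Ee^{-Ns(U)}=\int_0^\infty Ne^{-N\lambda}\Pr(s(U)<\lambda)\,d\lambda\le\frac{2W}{\theta^6N^2}.$$
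Summing over the $nN/2$ anchors before the last layer and over the $W$ statuses gives
$$\frac{nW^2}{\theta^6N}=\frac{4^6n^7W^8K^6}{N}\le\gamma.$$
Outside this event, every such anchor has a link with two acceptable legs for every status. Following these links from $x^S$ gives the required path. ∎

The path can be found by dynamic programming over pairs of an anchor and a status.

Suppose now that costs are known but $p$ must be estimated by simulation, as in [9]. Let $L=n\tau$, and let $M$ be the number of hops in the roadmap. By Hoeffding's inequality, $O(L^2\eta^{-2}\log(2M/\gamma))$ trials per hop give, with probability $1-\gamma$, lower bounds within $\eta/L$ of all the true values. The path is then certified to succeed with probability at least $p_{\min}-\eta$.

The spread condition is also necessary for a natural class of planners. Suppose that a planner draws $M$ random-walk legs, choosing their starting points adaptively, and returns a concatenation of them. Extend its output by fresh legs if necessary. The law of each output leg is at most the sum of the laws of the $M$ drawn legs and one fresh leg, so the output is $(M+1)$-spread. If the planner achieves $(C,p_{\min})$ with probability $1/2$, Theorem 2.5 therefore applies with $K=M+1$. By Lemma 2.3, the same necessity argument applies to the roadmap itself.

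### 2.3 Finding a reliable path in a locally expansive space

From now on, the proposal is the random walk and $\tau=\lceil r^{-2}\rceil$. Fix $p_0>0$, and call a hop *reliable* if its success probability is at least $p_0$. Let $\mathcal R(x)$ be the set of points reachable from $x$ by a reliable hop. Let $\mathcal R^-(x)$ be the set of points from which $x$ is reachable by a reliable hop. The controller is *reversible* if $\mathcal R=\mathcal R^-$.

**Definition 2.6** *Let $\phi\in(0,1]$. The free space is locally $\phi$-expansive if*

*(i) $Q(x,\mathcal R(x))\ge\phi$ and $Q(x,\mathcal R^-(x))\ge\phi$ for every $x\in\mathcal F$;*

*(ii) for every $S\subseteq\mathcal F$,*
$$\int_SQ(x,\mathcal R(x)\setminus S)\,\nu(dx)\ge\phi\,\nu(S)\,\nu(\mathcal F\setminus S).$$

These conditions adapt the goodness and lookout conditions of [9, 11] by measuring volume within the controller's range. For $r=1/2$ and a reversible controller, an $\varepsilon$-good, $(\alpha,\beta)$-expansive component satisfies them with $\phi=\mu(\mathcal F)\min(\varepsilon,\alpha\beta)$. Since $\mu(dx)Q(x,dy)$ is symmetric, the definition is unchanged when all hops are reversed.

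The parameter $\phi$ need not decay with $d$. Indeed, for a reversible controller, adding any number of joints that affect nothing reduces $\phi$ by at most a single factor $r^2$. To see this, let $a(x)$ be the volume of the section of $S$ over an original configuration $x$. By (1), the nontrivial eigenvalues of $Q$ have absolute value at most $1-2r^2$. If $a(x)\ge a(y)$, the added joints therefore pass from the section over $x$ to the complement of the section over $y$ with probability at least
$$2r^2a(x)(1-a(y))\ge r^2\big[a(x)(1-a(y))+a(y)(1-a(x))\big].$$
Now integrate over the original reliable hops. Condition (ii) extends from indicators to $[0,1]$-valued functions by weak continuity, which gives the claim.

**Theorem 2.7** *Let $\mathcal F$ be locally $\phi$-expansive for a controller of range $r$, and let $\gamma\in(0,1)$. Put*

- *$\ell=\log(2/\gamma)$ if $x^S$ and $x^G$ are drawn independently from $\nu$;*
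- *$\ell=\log(2d/\gamma)$ if they are arbitrary points of $\mathcal F$.*

*There is a planner that, given $\phi$, tests*
$$(2/\phi)^{O(1/r^2)}\,\ell^{O(1)}$$
*hops and, with probability at least $1-\gamma$, finds a path from $x^S$ to $x^G$ with at most $L=O(\ell\,r^{-2}\phi^{-1}\log(2/\phi))$ hops, all reliable. This path succeeds with probability at least $p_0^L$. In the first case, the probability $1-\gamma$ includes the choice of the endpoints.*

We first show that expansiveness provides spread paths to any set that is not too small.

**Lemma 2.8** *Let $\mathcal F$ be locally $\phi$-expansive, let $B\subseteq\mathcal F$ have $\nu(B)\ge\beta>0$, and let $\zeta\in(0,1/2]$. Put $K=(4/\phi)^{2\tau}\beta^{-2}$. From every point of $\mathcal F$ outside a set of $\nu$-measure at most $\zeta$, some $K$-spread path reaches $B$ surely by $O(\phi^{-1}\log(1/(\beta\zeta)))$ reliable hops. The same holds from every point of $\mathcal F$ with*
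$$O\big(\phi^{-1}[\log(1/\beta)+\tau\log(2d)\log(2/\phi)]\big)$$
*reliable hops.*

**Proof:** We grow sets $B=B_0\subseteq B_1\subseteq\cdots$ with measures $b_k=\nu(B_k)$. On $\mathcal F\setminus B_k$, define $g_k(x)=Q(x,\mathcal R(x)\cap B_k)$. Condition (ii) gives $\int g_k\,d\nu\ge\phi b_k(1-b_k)$. We set $B_{k+1}=B_k\cup\{g_k\ge t_k\}$, choosing the threshold as follows.

If $b_k<1/2$, there is a $t_k\in(0,1]$ with $\nu(g_k\ge t_k)\ge\phi b_k/(4\sqrt{t_k})$. Otherwise, integrating over thresholds would give $\int g_k\,d\nu<\phi b_k/2$. This choice gives $b_{k+1}\ge(1+\phi/4)b_k$.

If $b_k\ge1/2$, take $t_k=\phi/4$. Then $\nu(g_k\ge t_k)\ge\phi(1-b_k)/4$, so $1-b_{k+1}\le(1-\phi/4)(1-b_k)$.

It follows that $1-b_{k_0}\le\zeta$ for some $k_0=O(\phi^{-1}\log(1/(\beta\zeta)))$. In both cases we also have
$$1/t_k\le(4/\phi)^2(b_{k+1}/b_k)^2.\tag{4}$$

From $x\in B_{k+1}\setminus B_k$, move to a uniform point of $\mathcal R(x)\cap B_k$. After reaching $B$, continue as the random walk. A hop of the first kind has density at most $1/t_k$ with respect to $Q$, and each index $k$ is used at most once. By (4), the density of a leg is at most
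$$(4/\phi)^{2\tau}\prod_k(b_{k+1}/b_k)^2\le K.$$
This proves the first assertion.

For the second, let $T=\tau\lceil\log_7(2d)\rceil$ and take $\zeta=(\phi/2)^T/3$. By Lemma 2.1, $Q^T(x,\cdot)$ has density at most $(1+1/d)^d<3$.

If $k\ge k_0$ and $x\in\mathcal F\setminus B_{k+1}$, condition (i) gives $Q(x,\mathcal F\setminus B_k)\ge3\phi/4$. A point $x\in\mathcal F\setminus B_{k_0+T}$ would therefore satisfy
$$(3\phi/4)^T\le Q^T(x,\mathcal F\setminus B_{k_0})\le3\zeta=(\phi/2)^T,$$
which is impossible. Hence $B_{k_0+T}=\mathcal F$. ∎

**Proof of Theorem 2.7:** Put $\beta=\phi^{3\tau}/4$, so that $K=(2/\phi)^{O(\tau)}$ in Lemma 2.8. Let $n$ be the least even number of legs that accommodates the hop bound of that lemma, using $\zeta=\gamma/5$ in the case of random endpoints. Then $n=O(\ell\phi^{-1}\log(2/\phi))$. Let $N=\lceil2(4n)^{15}K^6\rceil$. The planner proceeds as follows:

1. Build $\lceil\log_2(5/\gamma)\rceil$ independent roadmaps from $x^S$.
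2. Build as many roadmaps from $x^G$, and reverse all their hops.
3. Join each milestone of Step 1 to each milestone of Step 2 by $\lceil\beta^{-1}\log(5/\gamma)\rceil$ independent links of the walk started from $\mu$, conditioned on their ends.
4. Test all hops, and return a reliable path with the fewest hops.

The number of tests is polynomial in $n$, $\tau$, $K$, $1/\beta$ and $\log(2/\gamma)$, as required.

Let $w(x,y)$ be the probability that a link of Step 3 from $x$ to $y$ is entirely reliable. By condition (i), the first $2\tau$ hops of the walk started from $\mu$ are all reliable with probability at least $\mu(\mathcal F)\phi^{2\tau}$. Lemma 2.3 gives
$$\iint w\,d\nu\,d\nu\ge\mu(\mathcal F)^{-2}\big(\mu(\mathcal F)\phi^{2\tau}\big)^{3/2}\ge4\beta.\tag{5}$$
Thus $H=\{y\in\mathcal F:\int w(x,y)\,\nu(dx)\ge2\beta\}$ has $\nu$-measure at least $2\beta$. For each $y\in H$, the set $H_y=\{x\in\mathcal F:w(x,y)\ge\beta\}$ has $\nu$-measure at least $\beta$.

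We apply Theorem 2.5 with zero costs, with the indicator of reliability in place of $p$, and with $C=\delta=p_{\min}=1$. Together with Lemma 2.8, it shows that each roadmap reaches any fixed set of $\nu$-measure at least $\beta$ by reliable hops, with probability at least $1/2$. For random endpoints, we must first exclude a set of starting points of measure at most $\gamma/5$.

Consequently, except with probability $2\gamma/5$, Step 2 contains a reliable path from some $y\in H$ to $x^G$. Condition on $x^G$ and Step 2, and fix such a $y$. Except with probability $2\gamma/5$, Step 1 contains a reliable path from $x^S$ to some $x\in H_y$. Finally, except with probability $\gamma/5$, one of the links from $x$ to $y$ is reliable. The combined path has at most $2n\tau+2\tau$ hops. ∎

Note that neither the dimension nor the volume of $\mathcal F$ appears in the bound for random endpoints. For a fixed range, the bound is polynomial in $1/\phi$.

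## 3 Reversible controllers

We now consider reversible controllers, and in particular the *straight-line controller* among static obstacles. For this controller, $p(x,y)$ is 1 if the segment from $x$ to $y$ lies in $\mathcal F$, and 0 otherwise. We first give a guarantee in geometric terms. We then show that the exponent in Theorem 2.7 cannot be improved even in this case.

### 3.1 Surface area in place of dimension

Surface area is known to control the complexity of learning a set in high dimension [14]. It plays a similar role in connecting two points of the set. The next result does not require expansiveness.

**Theorem 3.1** *Let the controller be reversible, and let $\bar\varepsilon=\int Q(x,\mathcal R(x))\,\nu(dx)$. Join two independent uniform points of $\mathcal F$ by one link of the walk started from $\mu$. The link is entirely reliable with probability at least $\bar\varepsilon^{\,3\tau}$.*

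*In particular, let $\mathcal F$ be closed, with a piecewise smooth boundary of area at most $\Gamma\mu(\mathcal F)$, where $\Gamma\ge2$. For the straight-line controller with $r=1/\Gamma$, the link is collision free with probability at least $e^{-4\Gamma^2}$.*

**Proof:** The operator $Tf(x)=\int_{\mathcal R(x)}f(y)\,Q(x,dy)$ is self-adjoint on $L^2(\nu)$. The spectral theorem and Jensen's inequality give the Blakley–Roy bound [3]
$$\langle1,T^{2\tau}1\rangle\ge\langle1,T1\rangle^{2\tau}=\bar\varepsilon^{\,2\tau}.$$
The first assertion now follows as in (5).

For a fixed displacement $\xi$, the points of $\mathcal F$ whose hop is blocked lie in $\{y-t\xi:y\in\partial\mathcal F,\ 0\le t\le1\}$. This set has volume at most $\int_{\partial\mathcal F}|\langle\mathbf n,\xi\rangle|$, where $\mathbf n$ is the unit normal. For uniform $\xi\in[-r,r]^d$, we have $\mathbb E|\langle\mathbf n,\xi\rangle|\le r/\sqrt3$. Hence $\bar\varepsilon\ge1-1/\sqrt3>1/e$. Finally, $3\tau\le3(\Gamma^2+1)\le4\Gamma^2$. ∎

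Suppose in addition that some collision-free Markov chain with stationary law $\nu$ has mixing time $M$ from every start. Run it for $O(\Gamma^2M)$ steps from each endpoint, try one link between the two final points, and repeat. This connects any two configurations with $Me^{O(\Gamma^2)}$ expected steps and tests.

### 3.2 A matching lower bound

A planner may now be randomized and may test arbitrary hops adaptively. We require only that it has tested every hop of the path that it returns.

**Theorem 3.2** *There are absolute constants $r_0,a_0,a_1>0$ with the following property. For every $r\le r_0$ and $\phi\le r^{a_1}$, there is a dimension $d=\Theta(r^{-2}\log(1/\phi))$ in which no planner that makes at most $\phi^{-a_0/r^2}$ tests succeeds with probability at least $1/2$ on all locally $\phi$-expansive problems. This holds for the straight-line controller.*

We embed a hypercube graph at random as a system of tubes. Gaps between the existence of short paths and the cost of finding them are known for faulty networks [2]. Our task is to realize such a gap geometrically, with the right dependence on $r$. The last part of the argument follows the lower bound for generic group algorithms [19].

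**Proof:** Distances are Euclidean distances on the torus. A ball of radius $a\sqrt d$ has volume at most $(5a)^d$. Put
$$\kappa=1/250,\qquad r_0=\kappa^2,\qquad\varrho=\kappa\sqrt d,\qquad n=\lfloor d/4\rfloor,\qquad m=250d.$$

*The free space.* Assign independent uniform points $z_u$ to the vertices $u\in\{0,1\}^n$. For each hypercube edge $uv$, let $\Delta_{uv}\in[-1/2,1/2]^d$ be the shortest displacement from $z_u$ to $z_v$. Place a closed ball of radius $\varrho$, called a *bead*, at each point $z_u+(i/m)\Delta_{uv}$, for $i=0,\dots,m$. Beads are indexed by their edge and position. Let $\mathcal F$ be their union. Put $x^S=z_0$ and $x^G=z_t$, where $t$ is a uniform random vertex.

Call the embedding *separated* if the points $z_u$ are more than $24\varrho$ apart and beads on vertex-disjoint edges are disjoint. Each pair violates its condition with probability at most $2^{-d}$, and there are at most $2^{d/4}d^{O(1)}$ beads. The embedding is therefore separated with probability $1-o(1)$ as $d\to\infty$.

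We first show that every separated embedding is locally expansive.

*Condition (i).* Translate a bead to the origin and identify it with the convex body
$$D=\{w\in[-1/2,1/2]^d:|w|\le\varrho\}.$$
A hop from $w\in D$ with displacement $\xi$ is free whenever $|w+\xi|\le\varrho$ in $\mathbb R^d$.

Let $\lambda=\kappa^{-2}$, so that $d=\lambda\varrho^2$. Tilt the uniform law of $\xi$ by the density $\prod_i(1-\lambda w_i\xi_i)$, which is positive because $r\le r_0$. Under the tilted law,
$$\mathbb E|w+\xi|^2=(1-2\lambda r^2/3)|w|^2+dr^2/3\le(1-\lambda r^2/3)\varrho^2.$$
By Markov's inequality, $|w+\xi|\le\varrho$ has tilted probability at least $\lambda r^2/3$. The second moment of the tilting density is
$$\prod_i(1+\lambda^2w_i^2r^2/3)\le e^{\lambda dr^2/3}.$$
By Cauchy–Schwarz, the same event has uniform probability at least
$$\varepsilon=(\lambda r^2/3)^2e^{-\lambda dr^2/3}.$$
This proves condition (i) with constant $\varepsilon$.

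*Expansion within a bead.* Fix $S\subseteq\mathcal F$. Let $\psi(x)$ be the probability that a random hop from $x$ is free and ends on the other side of the cut $(S,\mathcal F\setminus S)$. For a bead $D$, put $m_D=\min(\mu(D\cap S),\mu(D\setminus S))$. Let $D_1$ and $D_2$ be the parts of $D\cap S$ and $D\setminus S$ on which $\psi<\varepsilon/4$, and let $D_3$ be the rest of $D$.

Suppose that $w\in D_1$ and $w'\in D_2$ were within distance $\varepsilon r/\sqrt d$. At most a fraction $\varepsilon/2$ of the cube of hops from $w$ would lie outside the cube of hops from $w'$. A fraction at least $\varepsilon/2$ would thus be freely reachable from both points. This would give $\psi(w)+\psi(w')\ge\varepsilon/2$, a contradiction.

The isoperimetric inequality for convex bodies [7, 16] states that, for any such partition,
$$\mu(D_3)\ge\frac{2\operatorname{dist}(D_1,D_2)}{\operatorname{diam}D}\min(\mu(D_1),\mu(D_2)).$$
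Here $\operatorname{diam}D\le\sqrt d$, and the minimum is at least $m_D-\mu(D_3)$. It follows that $\mu(D_3)\ge\varepsilon r\,m_D/d$, and hence
$$\int_D\psi\,d\mu\ge\frac{\varepsilon^2r}{4d}\,m_D.\tag{6}$$

*Condition (ii).* Let $v_0$ be the volume of a bead and let $\Sigma=\sum_Dm_D$. The edges whose beads contain a given point pairwise share a vertex. As the hypercube has no triangles, they all share one vertex. Each point thus lies in at most $n(m+1)$ beads. By (6) and reversibility,
$$2\int_SQ(x,\mathcal R(x)\setminus S)\,\mu(dx)=\int_{\mathcal F}\psi\,d\mu\ge\frac{\varepsilon^2r\,\Sigma}{4dn(m+1)}.\tag{7}$$

Color each bead by the side of the cut that contains most of it, breaking ties in favor of $S$. Give each vertex the color of the beads centered there. Consecutive beads have centers within $\varrho/(2d)$, so their intersection has volume at least $(1-1/(2d))^dv_0\ge v_0/2$. If their colors differ, their values $m_D$ sum to at least $v_0/2$. The number $k$ of edges with beads of both colors therefore satisfies $kv_0\le2\Sigma$.

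Call red a color that belongs to at most half of the vertices. In the hypercube, a set of at most half the vertices has at least as many outgoing edges as vertices. Hence there are at most $k$ red vertices. Every red bead lies on an edge that has both colors or a red end, so there are at most $(n+1)(m+1)k$ red beads. The red side of the cut consequently has volume at most
$$\Sigma+(n+1)(m+1)kv_0\le3(n+1)(m+1)\Sigma.$$
Together with (7), this shows that $\mathcal F$ is locally $\phi'$-expansive with
$$\phi'=(r/d)^Ae^{-Adr^2},\tag{8}$$
for an absolute constant $A\ge1$.

*What the tests reveal.* Fix a deterministic planner that makes $q\le2^{d/12}$ tests. We simulate their answers while revealing the points $z_u$ gradually. Initially, the vertices $0$ and $t$ are revealed.

When a hop from $x$ is tested, find the first revealed vertex $u$, if any, with $|z_u-x|\le12\varrho$, and reveal all its neighbors. Then answer as if $\mathcal F$ consisted only of the beads on edges with both ends revealed. Conditional on $t$ and the simulated history, the unrevealed points remain independent and uniform.

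A hop has length at most $\varrho$. The simulated answer is therefore correct unless an omitted bead has its center within $2\varrho$ of $x$. There are three cases.

- If neither end of its edge is revealed, its center is uniform. The probability is then at most $(10\kappa)^d\le2^{-d}$.
- If only $u$ is revealed and the bead has position $i/m\ge20\kappa$ from $u$, its center is uniform on a cube of side $i/m$. The probability is at most $(10\kappa)^d/(20\kappa)^d=2^{-d}$.
- If only $u$ is revealed and $i/m<20\kappa$, its center is within $10\varrho$ of $z_u$, so $|z_u-x|\le12\varrho$. Since $u$ still has an unrevealed neighbor, the simulation selected a different vertex within $12\varrho$ of $x$. This contradicts separation.

A union bound over tests and beads shows that the real and simulated runs agree with probability $1-o(1)$.

*The two searches do not meet.* Write the sets revealed starting from $0$ and from $t$ as $I$ and $t+J$. Say that they *meet* if they contain equal or adjacent vertices. Until they meet, the run can be coupled with a run on two independently embedded hypercubes. In that run, $I$ and $J$ are independent of $t$ and each has size at most $1+qn$. The probability of meeting is therefore at most
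$$(n+1)(1+qn)^2\,2^{-n}=o(1).$$

If the sets do not meet and the embedding is separated, the revealed points and beads form two disjoint compact sets. One contains $x^S$ and the other contains $x^G$. Hops declared free cannot join them, so the planner succeeds with probability $o(1)$. By averaging, every randomized planner with $q$ tests succeeds with probability $o(1)$ on some separated instance.

*Parameters.* Take $d=\lfloor\log(1/\phi)/(2Ar^2)\rfloor$, so that $e^{-Adr^2}\ge\sqrt\phi$. If $a_1$ is large enough, then $d$ is large and $(r/d)^A\ge\sqrt\phi$. Thus $\phi'\ge\phi$ by (8). Finally, $2^{d/12}\ge\phi^{-a_0/r^2}$ for a suitable $a_0>0$. ∎

The construction also shows that the exponent $\Gamma^2$ in Section 3.1 has the right order. Within the Voronoi cell of a bead's center, the cone over the bead's exposed boundary lies in $\mathcal F$. The surface-to-volume ratio is therefore at most $d/\varrho=250\sqrt d$.

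For $r=d^{-1/2}$, (8) gives $\phi'=d^{-O(1)}$. The lazy walk that rejects blocked hops then has conductance $d^{-O(1)}$, and its density after the first accepted hop is $e^{O(d\log d)}$. By the conductance bound of [16], it mixes in $d^{O(1)}$ steps. Planning nevertheless takes $e^{\Omega(\Gamma^2)}$ tests, with $\Gamma=250\sqrt d$.

## 4 Discussion

We have shown that short-range controllers can be combined in locally expansive spaces with a number of tests that is independent of the dimension for random endpoints, and polylogarithmic in it for arbitrary endpoints. The exponential dependence on $d$ in the standard roadmap comes from using independent milestones. What remains is a polynomial in $1/\phi$ of degree $O(1/r^2)$, and Theorem 3.2 shows that this degree is necessary in its range of parameters. For the constrained problem of Guestrin and Ormoneit, the number $K$ gives one precise meaning to the idea that only critical dimensions should matter.

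The results have several limitations. The exponents are large, and we make no claim about practical performance. The cost guarantee is relative to spread paths, and a plan that must control all joints accurately at once can have $K$ exponential in $d$. As in [9], multiplying success probabilities models independent failures, and the bound $p_0^L$ is useful only for very reliable controllers. Finally, links use the independence of the coordinates of the proposal. We do not know how far they extend to configuration spaces without a product structure.
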